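# Finite Approximate Testing Sets for Uncertain Systems of Arbitrary Rank and for Multivariable Interval Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a characteristic polynomial that depends on any number of interval parameters and has degree at most $r$ in each. We assume that it is *regular*, meaning that its total degree equals its degree in $s$. This covers every affine matrix family whose perturbation matrices have rank at most $r$. Sample each parameter on a finite set $X$ with at least two points. We prove that the samples determine the largest root modulus, up to a factor depending only on $X$ and $r$, if and only if no polynomial of degree at most $r$ takes exactly two values on $X$. For a factor $e^\varepsilon$, $0<\varepsilon\le1$, the number of samples needed per parameter has exact order $r/\varepsilon$. For $n\times n$ interval plants with entries of degree at most $\nu$ and a regular closed-loop polynomial, the smallest universal testing set of this accuracy has between $(c/\varepsilon)^n$ and $\nu(C/\varepsilon)^{5n}$ members, where $c$ and $C$ are absolute constants.

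## 1 Introduction

Robustness analysis asks what can be concluded about a continuum of systems after examining only some of them. A subset from which the conclusion follows is called a testing set. The most useful testing sets are finite and do not depend on the data.

Kharitonov [1] found such a set for interval polynomials. The Edge Theorem [2] and the Box Theorem [3] give one-dimensional testing sets when the parameters enter the characteristic polynomial linearly.

Multivariable systems are harder. Ref. [4] showed that vertices do not decide the stability of an interval matrix, and Ref. [5] showed that the problem is NP-hard. Under multilinear dependence, instability can occur at a single interior point [6]. Ref. [7] gave an $n$-dimensional testing set for interval polynomial matrices. For the feedback model $B(s)A(s)+D(s)C(s)$, Kamal and Dahleh [8] obtained dimension $2n$, and Wang, Wang and Yu [9] reduced it to $n$. Their set consists of more than $4^{2n^2}$ continua. These reductions also require each parameter to occur in only one entry of the plant.

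The aim of this paper is to determine what a *finite* set can certify when a prescribed error in the root locations is allowed. We treat regular families (Definition 2.1) of degree at most $r$ in each parameter, and prove three results.

1. We characterize the product grids that locate the roots with an error independent of the number of parameters, the order of the system and its coefficients. Almost any $r+2$ points per parameter suffice, and $r+1$ points never do (Theorem 1).
2. For relative error $\varepsilon\le1$, the necessary and sufficient number of points per parameter has order $r/\varepsilon$ (Theorem 2).
3. For the model of Ref. [9] with entries of degree at most $\nu$, an explicit set of at most $\nu(C/\varepsilon)^{5n}$ plants serves every controller that gives a regular closed loop. At least $(c/\varepsilon)^n$ plants are needed (Theorem 3).

The absolute constants in the upper bounds are very large, so these are results about orders of growth.

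The closest published result that we know is due to Becker, Klein, Slote, Volberg and Zhang [10]. They bound the supremum of a polynomial $P$ by its values on a product grid with $r+1$ points per variable, independently of the number of variables. This corresponds to the special family $s^d-P(q)$. In general the samples tell us only where certain functions do not vanish, and give no bound on their size.

From Ref. [10] we take the idea of reaching an interpolation formula by extrapolation from averages. Eliminating variables one at a time while controlling ratios is a method used by Barvinok [11] for partition functions. Other sources are credited where they are used.

## 2 Preliminaries

Let $Q=[-1,1]^N$, and let $U_R$ be the disc $\{x\in\mathbb C:|x|<R\}$.

**Definition 2.1** A *family* is a polynomial
$$p(s,q)=p_0(q)s^d+p_1(q)s^{d-1}+\dots+p_d(q),\qquad p_k\in\mathbb C[q_1,\dots,q_N].$$
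It has *rank at most $r$* if its degree in each $q_j$ is at most $r$, where $r\ge1$. It is *regular* if $p_0$ is a nonzero constant and $\deg p_k\le k$ for all $k$. For $T\subset\mathbb C^N$, let $Z(T)$ be the set of all roots of $p(\cdot,q)$ with $q\in T$. Let $\rho(T)$ and $\alpha(T)$ be the suprema of their moduli and real parts.

For example, $\det(sI-A_0-\sum_jq_jA_j)$ is regular, and has rank at most $r$ if $\operatorname{rank}A_j\le r$ for $j\ge1$.

**Definition 2.2** A *region* is a compact connected set $K\subset\mathbb C$ with more than one point and with connected complement. Let $\Psi(w)=c_Kw+O(1)$, $c_K>0$, map $\{|w|>1\}$ conformally onto $\mathbb C\setminus K$. For $t\ge0$ put
$$K_t=K\cup\Psi(\{1<|w|\le e^t\}).$$
A set $T\subset Q$ is an *$\varepsilon$-testing set* for a class of families if, for every family in the class and every region $K$,
$$Z(T)\subset K\ \Longrightarrow\ Z(Q)\subset K_\varepsilon .$$

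For discs centred at $0$ this says that $\rho(Q)\le e^\varepsilon\rho(T)$.

Given $p$ and $K$, define
$$f(z,q)=z^d\,p(\Psi(1/z),q).\tag{1}$$
This function is holomorphic on $U_1\times\mathbb C^N$, and $f(0,q)=c_K^dp_0(q)$. If $p_0(q)\ne0$, the roots of $p(\cdot,q)$ lie in $K_t$ exactly when $f(\cdot,q)$ has no zero in $|z|<e^{-t}$.

Suppose that $p_0$ has no zero on $Q$, and let $t$ be least with $Z(Q)\subset K_t$. If $t>0$, compactness gives $q^*\in Q$ and $z^*$ with $|z^*|=e^{-t}$ and $f(z^*,q^*)=0$. We call $(z^*,q^*)$ a *critical pair*.

**Definition 2.3** Let $\xi_0,\dots,\xi_r$ be distinct points of $[-1,1]$. Let $\Delta_k$ be the divided difference at $\xi_0,\dots,\xi_k$, and let $\|\Delta_k\|$ be the sum of the moduli of its weights. The list is *$\kappa$-spread* if $\|\Delta_k\|\le\kappa^k$ for $1\le k\le r$.

Put $\omega_k(x)=\prod_{i<k}(x-\xi_i)$. By Newton's formula, the value at $x$ of the interpolating polynomial is given by the functional $\Lambda_x=\sum_{k=0}^r\omega_k(x)\Delta_k$. If $\xi_0,\dots,\xi_k$ are at least $\delta$ apart, then
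$$\|\Delta_k\|=\sum_{i}\prod_{j\ne i}|\xi_i-\xi_j|^{-1}\le\sum_{i=0}^k\frac{\delta^{-k}}{i!\,(k-i)!}\le\Big(\frac{2e}{k\delta}\Big)^k.\tag{2}$$
For arbitrary nodes in $[-1,1]$, holomorphic $\varphi$ and $R\ge4$, the Hermite–Genocchi formula and Cauchy's estimate give
$$|\Delta_k\varphi|\le\max_{[-1,1]}\frac{|\varphi^{(k)}|}{k!}\le\Big(\frac4R\Big)^k\max_{|x|\le R/2}|\varphi|.\tag{3}$$

**Lemma 1** (Cartan [12]; see [13, Ch. VIII]) Consider a sequence of $k$-tuples $(f_1,\dots,f_k)$, $k\ge3$, of zero-free holomorphic functions on $U_1$ with $f_1+\dots+f_k=0$. There are a subsequence, a set $S\subset\{1,\dots,k\}$ and an index $i\in S$ such that the ratios $f_j/f_i$, $j\in S$, are locally uniformly bounded, and $\sum_{j\in S}f_j/f_i\to0$ locally uniformly.

The next lemma is the argument behind Bohr's inequality [14].

**Lemma 2** Let $\Lambda$ be a linear combination of evaluations at points of $U_R$, with $\Lambda1=1$. Suppose that $|\Lambda\varphi|\le\frac12\max_{|x|\le R/2}|\varphi|$ for all holomorphic $\varphi$ on $U_R$ with $\varphi(0)=0$. Then $|\Lambda\varphi|\le\sup_{U_R}|\varphi|$ for all holomorphic $\varphi$ on $U_R$.

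*Proof.* Let $\varphi=\sum a_kx^k$ and $|\varphi|\le1$. Carathéodory's inequality gives $|a_k|R^k\le2(1-|a_0|)$ for $k\ge1$. Hence $|\varphi-a_0|\le2(1-|a_0|)$ on $|x|\le R/2$, and $|\Lambda\varphi|\le|a_0|+(1-|a_0|)$. ∎

Let $E_\sigma=\{x:|x-1|+|x+1|\le2\cosh\sigma\}$. The following is an inequality of Bernstein–Walsh–Siciak type (see [15]).

**Lemma 3** Let $\eta,\Gamma>0$. Suppose that $p_0$ has no zero on $E_\eta^N$ and that $Z(E_\eta^N)\subset K_{\Gamma\eta}$. Then, for $t\ge0$ and $0<\sigma\le\eta$,
$$Z(Q)\subset K_t\ \Longrightarrow\ Z(E_\sigma^N)\subset K_{t+\Gamma\sigma}.\tag{4}$$
For a regular family, (4) holds with $\Gamma=1$ for every region $K$ and every $\sigma>0$.

*Proof.* Expand $1/f=\sum_lb_l(q)z^l$. Each $b_l$ is holomorphic where $p_0\ne0$. For $t'>t$, Cauchy's estimate gives a constant $c$ such that $|b_l|\le ce^{lt'}$ on $Q$ and $|b_l|\le ce^{l(t'+\Gamma\eta)}$ on $E_\eta^N$.

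Every point of $E_\sigma^N$ has the form $q(e^\sigma)$, where $q_j(\zeta)=a_j\zeta+\bar a_j/\zeta$ and $|a_j|\le\frac12$. Moreover $q(\zeta)\in E_{\log|\zeta|}^N$ for $|\zeta|\ge1$. The three circles theorem, applied to $b_l(q(\zeta))$, gives $|b_l|\le ce^{l(t'+\Gamma\sigma)}$ on $E_\sigma^N$. So the series for $1/f$ converges for $|z|<e^{-t-\Gamma\sigma}$, which proves (4).

If $p$ is regular, then $|p_k|=O(e^{k\eta})$ on $E_\eta^N$, and the roots are $O(e^\eta)$. Thus the hypothesis holds with $\Gamma=1+O(1/\eta)$. Let $\eta\to\infty$. ∎

We now describe the multivariable model. Let $B,D$ be real $n\times n$ interval polynomial matrices with entries of degree at most $\nu$, where $\nu\ge1$. Write the $(i,j)$ entry of $[B\ D]$ as
$$\sum_{k=0}^\nu(g_{ijk}+w_{ijk}q_{ijk})s^k,\qquad w_{ijk}\ge0,\quad q_{ijk}\in[-1,1].$$
Thus $N=2n^2(\nu+1)$. For fixed real polynomial matrices $A,C$ of any degree, put
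$$M(s,q)=B(s,q)A(s)+D(s,q)C(s).\tag{5}$$
Let $\mathcal M(n,\nu)$ be the class of all regular families of the form $\det M$. A testing set for this class must work for all centres $g$, all radii $w$ and all $A,C$ at once.

The family $\det M$ is regular in the following situation. Suppose that, after rows and columns are multiplied by suitable powers of $s$, the matrix $M$ tends as $s\to\infty$ to a nonsingular matrix independent of $q$. Then each occurrence of a parameter carries a factor $s^{-1}$, which gives regularity. In particular, this covers a strictly proper plant $D^{-1}B$ in which $D$ has a fixed nonsingular leading row coefficient matrix, together with a proper controller $AC^{-1}$ in which $C$ is column reduced.

## 3 Main Results

For comparison we recall the result of Wang, Wang and Yu. It is not used below.

**Proposition 1** ([9]) If the degree of $\det M$ does not drop, Hurwitz stability of (5) reduces to $\sum_{t=0}^n\binom nt^24^{2n^2}n!$ robust stability problems, each with $n$ parameters.

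Our finite tests rest on two lemmas. In both, $\kappa\ge2$, $R=2^{21}\kappa^3$, and $Y=Y_1\times\dots\times Y_N$, where each $Y_j$ is a $\kappa$-spread list of $r+1$ points. We write $\mathcal Ig$ for the polynomial of degree at most $r$ in each variable that agrees with $g$ on $Y$. The essential point is that $R$ depends on neither $N$ nor $r$.

**Lemma 4** Let $g$ be holomorphic on $U_R^N$, with $|g|\le m_1$ on $U_R^N$ and $|g|\le m_0$ on $Y$. Then $|\mathcal Ig|\le\sqrt{m_0m_1}$ on $U_{16}^N$.

*Proof.* Consider first one variable and a point $x\in U_{16}$. Choose a probability measure $\Pi$ on the nodes that gives mass at least $2^{-i-1}$ to $\xi_i$. Newton's formula gives $\Pi=\sum_k\Pi(\omega_k)\Delta_k$. Therefore
$$\Lambda_x=\Pi+\sum_{k=1}^rc_k\Delta_k,\qquad|c_k|\le17^k+2^k\le2\cdot32^k.$$
Put $\tau=2^{11}\kappa$, and define $a_k$ by $a_k\tau^k+\bar a_k\tau^{-k}=c_k$. Then
$$|a_k|\le\frac{|c_k|}{\tau^k-\tau^{-k}}\le4(64\kappa)^{-k}.$$
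Consider the functionals
$$V(\zeta)=\Pi+\sum_{k=1}^r(a_k\zeta^k+\bar a_k\zeta^{-k})\Delta_k .$$
They satisfy $V(\zeta)1=1$ and $V(\tau)=\Lambda_x$.

Let $|\zeta|=1$. The weights of $V(\zeta)$ are real. Since $\Delta_k$ involves $\xi_i$ only when $k\ge i$, the weight at $\xi_i$ differs from that of $\Pi$ by at most
$$\sum_{k\ge\max(i,1)}8\cdot64^{-k}\le2^{-i-1}.$$
So $V(\zeta)$ is a probability measure.

Let $|\zeta|=\tau^2$. The coefficient of $\Delta_k$ has modulus at most $8(2^{16}\kappa)^k$. Suppose that $\varphi(0)=0$ and that $|\varphi|\le1$ on $|x|\le R/2$. Schwarz's lemma, (3) and $R\ge2^{23}\kappa$ give
$$|V(\zeta)\varphi|\le\frac2R+8\sum_{k\ge1}32^{-k}\le\frac12 .$$
So Lemma 2 applies to $V(\zeta)$.

Now let $x\in U_{16}^N$, construct $V_j$ for each coordinate, and put
$$h(\zeta)=(V_1(\zeta)\otimes\dots\otimes V_N(\zeta))g .$$
This is a Laurent polynomial with $h(\tau)=\mathcal Ig(x)$. On $|\zeta|=1$ it is an average of values of $g$ on $Y$, so $|h|\le m_0$. On $|\zeta|=\tau^2$, applying Lemma 2 to one variable after another gives $|h|\le m_1$. The three circles theorem completes the proof. ∎

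**Lemma 5** Let $0<a<b$. Let $f(z,x)$ be a polynomial of degree at most $r$ in each $x_j$, with coefficients holomorphic in $z\in U_b$. Assume that

(i) $f$ has no zero on $U_a\times U_R^N$;

(ii) $f$ has no zero on $U_b\times Y$, and $|f(z,\xi)/f(z,\xi')|\le e^{\kappa r}$ whenever $z\in U_b$ and $\xi,\xi'\in Y$ differ in one coordinate.

Then $f(z,0)\ne0$ for $|z|\le\frac12\sqrt{ab}$.

*Proof.* *Step 1: interpolation of the logarithm.* Let $F$ be a holomorphic logarithm of $f$ on $U_a\times U_R^N$. For $\xi\in Y$, continue $F(\cdot,\xi)$ to $U_b$. Fix $i$ and $1\le k\le r$, and let $x'$ denote the variables other than $x_i$. Apply the $k$th divided difference of $Y_i$ to $F$ in the variable $x_i$, and write the result as
$$g(z,x')=\sum_{l\ge0}g_l(x')z^l.$$

On the set in (i), $f$ has at most $r$ zeros as a polynomial in $x_i$, all of modulus at least $R$. Hence $|\partial_i^kF|/k!\le r(R-1)^{-k}$ for $x_i\in[-1,1]$. By (3) and Cauchy's estimate,
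$$|g_l|\le r(2/R)^ka^{-l}\quad\text{on }U_R^{N-1}.\tag{6}$$
If $x'$ is a grid point, then (ii) gives $|\operatorname{Re}g|\le\kappa^{k+1}r$ on $U_b$, because the weights of $\Delta_k$ are real and sum to zero. So at grid points
$$|g_l|\le2\kappa^{k+1}rb^{-l}\le r\kappa^{3k}b^{-l}$$
for $l\ge1$. By (6) this bound also holds for $l=0$. Lemma 4, applied in the variables $x'$, yields
$$|\mathcal Ig_l|\le r\,2^{-10k}(ab)^{-l/2}\quad\text{on }U_{16}^{N-1}.$$

Fix $z$ with $|z|\le\frac12\sqrt{ab}$. Summing over $l$ gives $|\mathcal Ig(z,\cdot)|\le2r\,2^{-10k}$. Put $G=\mathcal IF(z,\cdot)$. The function $\mathcal Ig(z,\cdot)$ is the coefficient of $\omega_k(x_i)$ in the Newton expansion of $G$ in $x_i$. Consequently
$$|\partial_iG|\le2r\sum_{k\ge1}k\,17^{k-1}2^{-10k}\le\frac r{16}\quad\text{on }U_{16}^N.$$

*Step 2: elimination of the variables.* Call a holomorphic function $H$ on $U_{16}^j$ *admissible* if it has no zeros and $|\partial_iH/H|\le r/16$ for all $i$. By Step 1, $e^G$ is admissible. We claim that applying $\Lambda_0$ in one variable preserves admissibility.

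Newton's remainder formula and (3) give
$$|\Lambda_0\varphi-\varphi(0)|\le4^{-r-1}\max_{|x|\le8}|\varphi|.\tag{7}$$
Fix the remaining variables $x'$, and put $u(x)=H(x,x')/H(0,x')$. Then $|u|\le e^{r/2}$ on $|x|\le8$. By (7), $|\Lambda_0u-1|\le\frac14$. Thus $H_1(x')=\Lambda_0H(\cdot,x')$ is not zero.

Define $\Lambda\varphi=\Lambda_0(u\varphi)/\Lambda_0u$, so that $\Lambda1=1$. If $\varphi(0)=0$, then (7) gives $|\Lambda\varphi|\le\frac13\max_{|x|\le8}|\varphi|$. Lemma 2, on the disc $U_{16}$, now shows that
$$|\partial_iH_1/H_1|=|\Lambda(\partial_iH/H)|\le r/16$$
for each remaining variable. This proves the claim.

Starting from $e^G$ and eliminating all the variables, we obtain a nonzero number. Since $e^G=f(z,\cdot)$ on $Y$, and interpolation is exact for $f(z,\cdot)$, this number is $f(z,0)$. ∎

We can now say exactly which grids give a uniform bound.

**Theorem 1** Let $r\ge1$, and let $X\subset[-1,1]$ be finite with $|X|\ge2$. The following are equivalent.

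(a) There is $\varepsilon<\infty$ such that, for every $N$, the grid $X^N$ is an $\varepsilon$-testing set for the regular families of rank at most $r$.

(b) No polynomial of degree at most $r$ takes exactly two values on $X$.

If (b) fails, then $\rho(Q)/\rho(X)$ is unbounded already among real regular families of rank at most $r$ with $N=1$.

*Proof.* (Necessity) If (b) fails, there is a real polynomial $P$ of degree at most $r$ with $P(X)=\{0,1\}$. The family
$$p(s,q)=(s^r-1)^kP(q)+(s^r+1)^k(1-P(q))$$
is regular, has rank at most $r$, and satisfies $\rho(X)=1$. At a point of $[-1,1]$ where $P=\frac12$, it has a root with $|s|^r=\cot(\pi/2k)$. Let $k\to\infty$.

(Sufficiency) Condition (b) forces $|X|\ge r+2$. It says that no indicator of a nonempty proper subset of $X$ is the restriction of a polynomial of degree at most $r$. A complex vector space is not a finite union of proper subspaces. So we can choose numbers $\lambda_\xi$, $\xi\in X$, such that $\sum\lambda_\xi P(\xi)=0$ whenever $\deg P\le r$, while no nonempty proper subsum of $\sum\lambda_\xi$ vanishes.

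Consider all tuples $(f_\xi)_{\xi\in X}$ of zero-free holomorphic functions on $U_1$ with $\sum f_\xi=0$ and $f_\xi(0)=\lambda_\xi$. We claim that their ratios are uniformly bounded on $U_{1/2}$. Otherwise, apply Lemma 1 to a sequence along which the largest ratio tends to infinity. Evaluation at $0$ gives $\sum_{\xi\in S}\lambda_\xi=0$, so $S=X$. Thus, for some $\xi'$, all the ratios $f_\xi/f_{\xi'}$ are locally uniformly bounded. They are zero-free and have fixed nonzero values at $0$. By the theorems of Montel and Hurwitz they are also bounded away from zero on $U_{1/2}$, a contradiction.

Now let $Z(X^N)\subset K$, and let $t$ be least with $Z(Q)\subset K_t$. We may assume $t>0$. Take a critical pair $(z^*,q^*)$, normalize (1) so that $f(0,\cdot)=1$, and put $x=(q-q^*)/2$. In each coordinate, let $Y_j$ be the image of a fixed list of $r+1$ points of $X$.

Along any coordinate line of $X^N$, the functions $\lambda_\xi f(z,\dots,\xi,\dots)$ form a tuple of the kind just considered. So there is $\kappa\ge2$, depending only on $X$ and $r$, such that the lists $Y_j$ are $\kappa$-spread and (ii) of Lemma 5 holds with $b=\frac12$.

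Choose $\sigma$ with $\sinh\sigma=2R+1$, so that $U_{2R+1}\subset E_\sigma$. By Lemma 3, condition (i) holds with $a=e^{-t-\sigma}$. Since $f(z^*,q^*)=0$, Lemma 5 forces
$$e^{-t}>\tfrac12\sqrt{e^{-t-\sigma}/2}.$$
Hence $t<\sigma+\log8$, which depends only on $X$ and $r$. ∎

**Remark 1** Condition (b) fails whenever $|X|\le r+1$ and holds whenever $|X|\ge2r+1$. For $|X|=r+2$, it says that no nonempty proper subsum of $\sum_\xi\prod_{\xi'\ne\xi}(\xi-\xi')^{-1}$ vanishes. Each such subsum is a rational function of the nodes that has a pole, so it is not identically zero. Hence almost every set of $r+2$ points works. This is one point more than interpolation requires.

To make the error small, we need a substitute for Lemma 1 whose bound is linear in $r$. Its proof is in the spirit of the potential-theoretic proofs of Picard-type theorems in [16, 17].

**Lemma 6** Let $W\subset[-1,1]$ consist of $L=2^{10}r$ points that are at least $1/(2L)$ apart.

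(a) $W$ contains a $16e$-spread list of $r+1$ points.

(b) Let $P_z(x)$ have degree at most $r$ in $x$, with coefficients holomorphic in $z\in U_1$. Suppose that $P_z(\xi)\ne0$ for $z\in U_1$ and $\xi\in W$, and that $P_0$ has no zero in $U_3$. Then $|P_z(\xi)/P_z(\xi')|\le\exp(2^{14}r)$ for $z\in U_{1/2}$ and $\xi,\xi'\in W$.

*Proof.* (a) Number the points of $W$ in increasing order from $0$ to $L-1$. Let $v_0,v_1,\dots$ be the van der Corput sequence $0,\frac12,\frac14,\frac34,\dots$, and let $\xi_k$ be the point with number $\lfloor Lv_k\rfloor$. For $1\le k\le r$, the values $v_0,\dots,v_k$ are at least $1/(2k)$ apart. The corresponding numbers differ by at least $L/(2k)-1\ge L/(4k)$. So $\xi_0,\dots,\xi_k$ are at least $1/(8k)$ apart, and (2) applies.

(b) By dilation we may assume that the hypotheses hold near the closed unit disc. Define $\log P_z(\xi)$ by continuation from one branch of $\log P_0$ on $U_3$. Put
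$$g_\xi(z)=\log P_z(\xi)-\frac1L\sum_{\xi'\in W}\log P_z(\xi'),\qquad\mu(z)=\max_\xi|g_\xi(z)|.$$
Since $|P_0'/P_0|\le r/2$ on $[-1,1]$, we have $\mu(0)\le r$.

Fix $z$, and order the numbers $\operatorname{Re}g_\xi(z)$ as $y_1\le\dots\le y_L$. Interpolate $P_z$ at the $r+1$ nodes where its modulus is smallest. By (2), the moduli of the Lagrange basis polynomials have sum at most $(2^{13}e)^r<e^{11r}$ on $[-1,1]$. So $y_L\le y_{r+1}+11r$. Also $0=\sum y_i\ge(L-r)y_{r+1}-r\mu(z)$. Together these give
$$\operatorname{Re}g_\xi(z)\le11r+2^{-9}\mu(z)\qquad(\xi\in W).\tag{8}$$

We claim that $(1-|z|)^8\mu(z)\le22r$. This is clear if the maximum of the left side is attained at $0$. Otherwise let it be attained at $z_0\ne0$. Put $h=1-|z_0|$ and $\mu_0=\mu(z_0)$, and choose $g=g_\xi$ with $|g(z_0)|=\mu_0$.

The radial derivative of $(1-|z|)^8|g(z)|$ vanishes at $z_0$, so $|g'(z_0)|\ge8\mu_0/h$. On $|z-z_0|\le h/2$ we have $\mu\le2^8\mu_0$, and hence $\operatorname{Re}g\le11r+\mu_0/2$ by (8). Carathéodory's inequality on this disc gives
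$$\frac{8\mu_0}h\le|g'(z_0)|\le\frac4h\Big(11r+\frac32\mu_0\Big).$$
Thus $\mu_0\le22r$, which proves the claim. On $U_{1/2}$ it gives $|g_\xi-g_{\xi'}|\le44\cdot2^8r<2^{14}r$. ∎

Let $X_m=\{\cos(k\pi/m):0\le k\le m\}$. For the lower bounds we use the following elementary fact. If $w=s+1/s$ and $|\operatorname{Re}w|\le\sqrt2$, then
$$\tfrac12|\operatorname{Im}w|\le\sinh\big|\log|s|\big|\le\tfrac1{\sqrt2}|\operatorname{Im}w|.\tag{9}$$
Indeed, for $s=e^{t+\mathrm i\theta}$ we have $w=2\cosh t\cos\theta+2\mathrm i\sinh t\sin\theta$, and the hypothesis gives $|\sin\theta|\ge1/\sqrt2$.

**Theorem 2** There is an absolute constant $C_0$ such that the following holds for all $r,N\ge1$ and $0<\varepsilon\le1$.

(a) If $m\ge C_0r/\varepsilon$, then $X_m^N$ is an $\varepsilon$-testing set for the regular families of rank at most $r$.

(b) If $X^N$ is an $\varepsilon$-testing set for these families, then $|X|\ge r/(2000\varepsilon)$.

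*Proof.* (a) We use only that $p_0$ has no zero on $E_\varepsilon^N$ and that (4) holds for $\sigma\le\varepsilon$. Here $\Gamma=1$, but we keep the letter for use in Section 4. Put
$$\kappa=2^{14},\quad R=2^{63},\quad L=2^{10}r,\quad\sigma=\frac\varepsilon{32},\quad\ell=\frac\sigma{4R},\quad C_0=2^{84}.$$
Then $m\ge4\pi L/\ell$. Suppose that $Z(X_m^N)\subset K$, and that the least $t$ with $Z(Q)\subset K_t$ exceeds $\Gamma\varepsilon$. Let $(z^*,q^*)$ be a critical pair.

*Nodes near $q^*$.* Write $q_j^*=\cos\theta_j$ with $\theta_j\in[0,\pi]$. Choose a closed interval $\Theta_j\subset[0,\pi]$ of length $\ell$ containing $\theta_j$, and let $h_j$ be the length of $I_j=\cos\Theta_j$. The sine is concave, nonnegative and 1-Lipschitz on $[0,\pi]$, so
$$\tfrac\ell2\max_{\Theta_j}\sin\ \le\ h_j\ \le\ \ell(\ell+\sin\theta_j).$$
Divide $I_j$ into $2L$ equal closed intervals. Each has angular length at least $\ell/(4L)\ge\pi/m$, and so contains a point of $X_m$. Choose one such point from every second interval. In the variable $x_j=(q_j-q_j^*)/h_j$, these points form a set $W_j$ as in Lemma 6. Let $Y_j\subset W_j$ be given by Lemma 6(a).

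*A complex neighbourhood.* A boundary point of $E_\sigma$ has the form $\cos(\phi+\mathrm i\sigma)$, and
$$|\cos(\phi+\mathrm i\sigma)-\cos\theta_j|=2\Big|\sin\frac{\phi+\theta_j+\mathrm i\sigma}2\Big|\,\Big|\sin\frac{\phi-\theta_j+\mathrm i\sigma}2\Big|.$$
Recall that $|\sin(a+\mathrm ib)|^2=\sin^2a+\sinh^2b$. So both sine factors are at least $\sigma/2$. One of them is at least $\frac12\sin\theta_j$, since $\sin\theta_j\le|\sin\frac{\phi+\theta_j}2|+|\sin\frac{\phi-\theta_j}2|$. The distance is therefore at least $\frac\sigma4(\sigma+\sin\theta_j)\ge Rh_j$. Hence $x\in U_R^N$ implies $q\in E_\sigma^N$.

*Conclusion.* Put $z=z^*\exp\big(\Gamma\varepsilon(u-\frac1{16})\big)$, and regard (1) as a function of $(u,x)$. For $|u|<1$ we have $|z|<1$, so this function has no zero on $U_1\times\prod W_j$.

For $|u|<\frac1{32}$ we have $|z|<e^{-t-\Gamma\sigma}$. By (4), condition (i) of Lemma 5 holds with $a=\frac1{32}$. Lemma 6(b), applied along each coordinate line, gives condition (ii) with $b=\frac12$.

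Since $\frac12\sqrt{ab}=\frac1{16}$, the function does not vanish at $u=\frac1{16}$, $x=0$. This contradicts $f(z^*,q^*)=0$.

(b) It suffices to use families that depend on one parameter, and to consider finite $X$. A superset of a testing set is a testing set, so the last assertion of Theorem 1 gives $|X|\ge r+2$.

Divide $[-1,1]$ into $J=\lceil2|X|/r\rceil\le3|X|/r$ equal intervals, and put $\beta=1/(128J)$. One of the open intervals, say $(c-128\beta,c+128\beta)$, contains at most $r/2$ points of $X$. Let $P$ be a real polynomial of degree at most $r/2$ that vanishes at these points. Normalize it so that
$$\max_{[c-\beta,\,c+\beta]}|P|=P(q^*)=1,\qquad q^*\in[c-\beta,c+\beta].$$
The family
$$p(s,q)=\big[(s^2-cs+1)(s^2-qs+1)\big]^r-(-\beta^2)^rs^{2r}P(q)$$
is regular and has rank at most $r$. With $w=s+1/s$, its roots are given by
$$[(w-c)(w-q)]^r=(-\beta^2)^rP(q).$$

Let $q\in X$. If $q$ lies in the chosen interval, then $w\in\{c,q\}$. Otherwise, Chebyshev's growth bound gives $|P(q)|\le(2|q-c|/\beta)^{r/2}$. The larger of $|w-c|$ and $|w-q|$ is at least $|q-c|/2$, so the smaller is at most
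$$\beta\,(8\beta/|q-c|)^{1/2}\le\beta/4.$$
By (9), $\log\rho(X)\le0.18\beta$.

At $q^*$, the equation $(w-c)(w-q^*)=-\beta^2$ has a solution with $\operatorname{Im}w\ge\sqrt3\beta/2$. By (9), $\log\rho(Q)\ge0.43\beta$. Therefore $\varepsilon\ge\beta/4\ge r/(1536|X|)$. ∎

A full grid for (5) has exponentially many points in $n^2\nu$. The row and column structure reduces this exponent to order $n$. The sign patterns used below extend those of Kharitonov [1] and Rohn [18].

**Theorem 3** Let $0<\varepsilon\le1$, and let $\mathcal N(n,\nu,\varepsilon)$ be the least size of an $\varepsilon$-testing set for the class $\mathcal M(n,\nu)$ of regular closed loops. There is an absolute constant $C_1$ such that
$$\Big(\frac1{5000\,\varepsilon}\Big)^n\le\mathcal N(n,\nu,\varepsilon)\le\nu\Big(\frac{C_1}\varepsilon\Big)^{5n}.$$
For fixed $n$ and $\nu$, the exact order of $\mathcal N(n,\nu,\varepsilon)$ as $\varepsilon\to0$ is $\varepsilon^{-n}$.

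*Proof.* (Upper bound) Put $\delta=\varepsilon/8$, $h=\lceil3\pi/\delta\rceil$ and $m=\lceil2C_0/\varepsilon\rceil$. A *pattern* consists of angles, taken modulo $2\pi$,
$$\theta_1,\dots,\theta_n,\ \psi_1,\dots,\psi_{2n}\in\tfrac{2\pi}h\mathbb Z,\qquad\gamma\in\tfrac{2\pi}{h\nu}\mathbb Z .$$
Put $\phi_{ijk}=\theta_i+\psi_j+k\gamma$. For $\lambda,\mu\in\mathbb C^n$ define
$$q_{ijk}(\lambda,\mu)=\begin{cases}\lambda_i\operatorname{sgn}\cos\phi_{ijk},&|\cos\phi_{ijk}|>\sin\delta,\\ \mu_i\operatorname{sgn}\sin\phi_{ijk},&\text{otherwise.}\end{cases}\tag{10}$$
Let $T_\varepsilon$ consist of these points, for all patterns and all $\lambda,\mu\in X_m^n$. Adding a constant to all $\theta_i$ and subtracting it from all $\psi_j$ changes nothing. Hence
$$|T_\varepsilon|\le\nu h^{3n}(m+1)^{2n}\le\nu(C_1/\varepsilon)^{5n}.$$

Suppose that $Z(T_\varepsilon)\subset K$. For each pattern, the family $\det M(s,q(\lambda,\mu))$ is regular. It has rank at most one, since $\lambda_i$ and $\mu_i$ occur only in row $i$. By Theorem 2, its roots on $[-1,1]^{2n}$ lie in $K_{\varepsilon/2}$. By Lemma 3, its roots on $E_{\varepsilon/2}^{2n}$ lie in $K_\varepsilon$. It remains to show that every $s\in Z(Q)$ is such a root for some pattern.

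Let $M(s,q^*)v=0$ with $q^*\in Q$ and $v\ne0$. Let $y\in\mathbb C^{2n}$ be the column formed by $A(s)v$ and $C(s)v$, and put $c_{ijk}=w_{ijk}s^ky_j$. The $i$th component of $M(s,q)v$ depends on $q$ only through
$$S_i(q)=\sum_{j,k}q_{ijk}c_{ijk}.$$
So it suffices to arrange that $S_i(q(\lambda,\mu))=S_i(q^*)$ for every $i$.

The set $S_i(Q)\subset\mathbb C$ is compact and convex and contains $0$. Hence $S_i(q^*)=\lambda_iS_i(q')$, where $0\le\lambda_i\le1$, $q'\in Q$, and $S_i(q')$ lies on the boundary of $S_i(Q)$ in $\mathbb C$. Different rows involve different parameters, so one $q'$ serves for all $i$. Choose a complex number $u_i$ of modulus one such that $q'$ maximizes $\operatorname{Re}(u_iS_i)$ on $Q$. Then $q'_{ijk}=\operatorname{sgn}\operatorname{Re}(u_ic_{ijk})$ whenever this real part is nonzero.

Round $\arg u_i$, $\arg y_j$ and $\arg s$ to the nearest allowed $\theta_i$, $\psi_j$ and $\gamma$, choosing $\arg0$ arbitrarily. Every nonzero $u_ic_{ijk}$ then has argument within $3\pi/h\le\delta$ of $\phi_{ijk}$. For indices in the first case of (10) with $c_{ijk}\ne0$, it follows that $q'_{ijk}=\operatorname{sgn}\cos\phi_{ijk}$. These terms of $S_i(q(\lambda,\mu))$ and $\lambda_iS_i(q')$ therefore agree.

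For the indices of row $i$ in the second case, put
$$c'_{jk}=u_ic_{ijk}\operatorname{sgn}\sin\phi_{ijk},\qquad t_{jk}=\lambda_iq'_{ijk}\operatorname{sgn}\sin\phi_{ijk}\in[-1,1].$$
We need $\mu_i\sum c'_{jk}=\sum t_{jk}c'_{jk}$. If all $c'_{jk}$ vanish, take $\mu_i=0$. Otherwise, the nonzero $c'_{jk}$ have arguments within $2\delta$ of $\pi/2$, so $|\sum c'_{jk}|\ge\cos2\delta\sum|c'_{jk}|>0$. The equation then determines $\mu_i$, and
$$|1-\mu_i|+|1+\mu_i|\le\frac{\sum(1-t_{jk})|c'_{jk}|+\sum(1+t_{jk})|c'_{jk}|}{|\sum c'_{jk}|}\le\frac2{\cos(\varepsilon/4)}\le2\cosh\frac\varepsilon2 .$$
Thus $(\lambda,\mu)\in E_{\varepsilon/2}^{2n}$, as required.

(Lower bound) We may assume that $5000\varepsilon<1$. Put $\beta=8\varepsilon$, and let $P$ be the permutation matrix of an $n$-cycle. For $c\in[-1,1]^n$, take $B=\operatorname{diag}(q_{110},\dots,q_{nn0})$, $D=I$, and
$$A=-\tfrac12s(s^2+1)I,\qquad C=(s^2+1)^2I+\tfrac12s(s^2+1)\operatorname{diag}(c)+\beta^2s^2P.$$
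Then $s^{-4}M\to I$, so $\det M$ is regular. With $w=s+1/s$ and $y_i=(q_{ii0}-c_i)/2$, its roots are given by
$$\prod_{i=1}^nw(w-y_i)=(-\beta^2)^n.$$
Every solution is within $\beta$ of $[-1,1]$, so (9) applies. At $y=0$ we have the solution $w=\mathrm i\beta$. Hence $\log\rho(Q)\ge0.49\beta$.

Suppose that a solution has $|\operatorname{Im}w|>\beta/2$. Then $|w|\le2\beta$ and $\prod|w-y_i|\le(2\beta)^n$. Moreover $|y_i+\mathrm i\beta|\le|y_i-w|+3\beta\le7|y_i-w|$. So $\prod(y_i^2+\beta^2)\le(14\beta)^{2n}$. The set of such $y$ has volume at most
$$(14\beta)^{2n}\int_{\mathbb R^n}\prod_i\frac{dy_i}{y_i^2+\beta^2}=(196\pi\beta)^n<(5000\varepsilon)^n.$$
For a given $q$, such a solution therefore exists for less than a fraction $(5000\varepsilon)^n$ of the vectors $c$.

If $|T|<(5000\varepsilon)^{-n}$, we can choose $c$ so that $|\operatorname{Im}w|\le\beta/2$ for all solutions at all $q\in T$. Then (9) gives $\log\rho(T)\le0.36\beta$. Since $0.13\beta>\varepsilon$, the set $T$ is not an $\varepsilon$-testing set.

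(Fixed $n$ and $\nu$) Consider the $n$-dimensional faces of $Q$ that have one free parameter in each row. Their number does not depend on $\varepsilon$. Place the grid of Theorem 2 on each, for a total of $O(\varepsilon^{-n})$ points. If the roots at these points lie in $K$, the roots on the faces lie in $K_\varepsilon$.

Now release the rows one at a time, as in the Edge Theorem [2]. When one row varies, the values of $\det M(s,q)$ form a possibly degenerate convex polygon, whose boundary is covered by the images of the edges. The polygon depends continuously on $s$ and omits $0$ for large $s$. Its boundary omits $0$ throughout the connected set $\mathbb C\setminus K_\varepsilon$. So the polygon itself omits $0$ there. After $n$ steps we have $Z(Q)\subset K_\varepsilon$. ∎

**Remark 2** The dimension $n$ in Proposition 1 is thus the exact exponent of $1/\varepsilon$ in the size of an optimal finite test. For fixed $\nu$ and fixed small $\varepsilon$, the logarithm of that size has order $n$. The logarithm of the number of problems in Proposition 1 has order $n^2$.

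## 4 Applications

For Hurwitz stability, the dependence on the degree disappears. Let $T_\varepsilon^H$ be defined like $T_\varepsilon$, but with the single value $\gamma=\pi/2$. It has at most $(C_1/\varepsilon)^{5n}$ members.

**Theorem 4** Let $\det M\in\mathcal M(n,\nu)$ and $0<\varepsilon\le1$. If
$$\alpha(T_\varepsilon^H)+3\varepsilon\,\rho(T_\varepsilon^H)<0,\tag{11}$$
then (5) is Hurwitz stable for all $q\in Q$. Conversely, if (5) is Hurwitz stable for all $q\in Q$, then (11) holds whenever $\varepsilon<|\alpha(Q)|/(3\rho(Q))$.

*Proof.* The converse follows from $T_\varepsilon^H\subset Q$. Assume (11), put $\alpha=\alpha(T_\varepsilon^H)$, and choose $\rho>\rho(T_\varepsilon^H)$ with $\alpha+3\varepsilon\rho<0$. Let $K=\{|s|\le\rho,\ \operatorname{Re}s\le\alpha\}$. The constant $c_K$ is the logarithmic capacity of $K$, so $c_K\le\rho$.

The function $\operatorname{Re}[\Psi(w)-c_K(w-1/w)]$ is bounded and harmonic on $|w|>1$. Its boundary values are at most $\alpha$, so it is at most $\alpha$ everywhere. Hence, on $K_\varepsilon$,
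$$\operatorname{Re}s\le\alpha+2\rho\sinh\varepsilon\le\alpha+3\varepsilon\rho<0.$$

The tested members are stable and the degree is constant. So if some member is unstable, some member has a root $s=\mathrm i\omega$ with $\omega\ge0$. For this root, the proof of Theorem 3 works with $\gamma=\pi/2$. It gives $\mathrm i\omega\in K_\varepsilon$, a contradiction. ∎

The same method gives a finite, approximate counterpart of the $H_\infty$ tests in Refs. [8, 9].

**Theorem 5** Let $G(s,q)=H_1(s)M(s,q)^{-1}H_2(s)$, where $H_1,H_2$ are fixed polynomial matrices. Assume that $\det(M+H_2\Delta H_1)$ is regular for every constant complex matrix $\Delta$ with spectral norm $\|\Delta\|\le1$. Let $K$ be a region and $0<\varepsilon\le1$. If $\det M\ne0$ and $\|G\|<1$ for all $s\notin K$ and $q\in T_\varepsilon$, then the same holds for all $s\notin K_\varepsilon$ and $q\in Q$.

*Proof.* At a given $(s,q)$, the two conditions hold if and only if $\det(M+H_2\Delta H_1)\ne0$ for all $\|\Delta\|\le1$. The proof of the upper bound in Theorem 3 is unchanged when a fixed complex polynomial matrix is added to $M$, provided that the determinant remains regular. Apply it for each $\Delta$. ∎

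Regularity can be replaced by a rough bound on the roots for complex parameters. This allows an uncertain leading coefficient.

**Theorem 6** Let $p$ be a family of rank at most $r$, not necessarily regular, and let $K$ be a region. Suppose that $p_0$ has no zero on $E_\eta^N$ and that $Z(E_\eta^N)\subset K_{\Gamma\eta}$, where $\eta,\Gamma>0$. Let $0<\varepsilon\le\min(1,\eta)$. Let $T=X_m^N$ with $m\ge C_0r/\varepsilon$, or let $T=T_\varepsilon$ if $p=\det M$. Then $Z(T)\subset K$ implies $Z(Q)\subset K_{\Gamma\varepsilon}$.

*Proof.* Lemma 3 supplies the properties used in the proof of Theorem 2(a), which settles the first case. For the second, the substitution (10) maps $E_\eta^{2n}$ into $E_\eta^N$. So each subfamily in the proof of Theorem 3 inherits the hypotheses. The first case places its roots on $[-1,1]^{2n}$ in $K_{\Gamma\varepsilon/2}$. Lemma 3 then places its roots on $E_{\varepsilon/2}^{2n}$ in $K_{\Gamma\varepsilon}$. The rest of that proof is unchanged. ∎

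For a disc $K$ of radius $\rho$ centred at $0$, the hypothesis on the roots reads $\Gamma\ge\eta^{-1}\log(\rho(E_\eta^N)/\rho)$. So the rough bound enters only through its logarithm. Some hypothesis of this kind is needed. If $c\in[-1,1]$ is not sampled, the family $((q-c)^2+\delta)s-1$ has bounded roots at the samples as $\delta\downarrow0$, while its root at $q=c$ is $1/\delta$.

## 5 Example

The two-link manipulator of Refs. [8, 9] has characteristic polynomial
$$\det\left[\begin{pmatrix}3+2c&1+c\\1+c&1\end{pmatrix}s^3+K_ds^2+K_ps+K_r\right],\qquad c=\cos\theta_d\in[0,1],$$
with interval gain matrices. The parameter $c$ enters with degree two. To fit the model (5), Ref. [9] replaces it by two independent parameters, which enlarges the family.

Theorem 6 applies to the original family with $r=2$, even if the gain matrices are required to remain symmetric. Put $c=(1+q_1)/2$. The leading coefficient $2-c^2$ vanishes only at $q_1=-1\pm2\sqrt2$. Both points lie outside $E_1$, since $2\sqrt2-1>\cosh1$. So we may take $\eta=1$ and any $\Gamma>0$ with $Z(E_1^N)\subset K_\Gamma$.

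In rank two, no test confined to proper faces can replace the grid in general. The regular family
$$s^{2N}-a\prod_{j=1}^N(1-q_j^2)$$
has all its roots at $0$ on every proper face of $Q$. At the centre, its roots have the arbitrarily large modulus $|a|^{1/(2N)}$.

The choice of grid also matters. The four equally spaced values $\{-1,-\frac13,\frac13,1\}$ give no uniform bound in rank two, because $q^2$ takes exactly two values on them. The four values $\{-1,0,\frac12,1\}$ do give one. Their divided difference weights are proportional to $(-1,6,-8,3)$, and no nonempty proper subsum of these vanishes.

## 6 Conclusions

For regular families, finitely many samples locate all the roots with an error that does not depend on the number of parameters, the order or the coefficients. We have characterized the product grids with this property, and shown that the optimal number of samples per parameter has order $r/\varepsilon$. For multivariable interval systems with a regular closed loop, at fixed small error and fixed degree, the smallest testing set has size exponential in $n$.

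The constant $C_0=2^{84}$ produced by the proof is far too large for computation, and we have not tried to optimize it. Its best value remains open, as does the gap between the exponents $n$ and $5n$ in the uniform bounds of Theorem 3.
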